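# A Computational Threshold for Learning Structured Prediction Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structured prediction cascade saves computation by discarding clique assignments with low max-marginals. Its training objective asks for more than safe pruning needs: the entire true output must score above the pruning threshold. We show that, on chains, this extra requirement determines where efficient learning becomes possible. Suppose that a linear model of bounded norm, on a chain with $\ell$ cliques, always places every true max-marginal within $1$ of the best score, and all but $k$ max-marginals at least $\rho$ below it. Polynomially many examples suffice to learn a filter for every $\rho>1$, but the computational complexity changes at $\rho=\ell$. If pseudorandom functions of logarithmic depth exist, then even for $\rho=(1-o(1))\ell$ and $k=O(\ell)$, no polynomial-time learner removes states appreciably better than chance. For $\rho\ge(1+\delta)\ell$, we learn a cascade that keeps $(1+\epsilon)k$ assignments, in polynomial time for all fixed $\delta,\epsilon>0$. Under the XOR-MAJ pseudorandomness conjecture, no polynomial-time learner achieves a constant factor uniformly in $\delta$. We also determine the exact limit of a single linear level on one clique, unless P = NP.

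## 1 Introduction

Pruning trades accuracy against computation. In structured prediction, an inexpensive model removes most of the output space so that an expensive model can search the rest. The *Structured Prediction Cascades* (SPC) of Weiss, Sapp and Taskar (2012) learn the inexpensive model for exactly this purpose, with bounds showing that its accuracy and efficiency generalize.

However, those bounds do not say that a good filter will be found when one exists. One reason for doubt is built into the method. A filter is safe when each clique assignment of the true output lies on *some* high-scoring output. To obtain a convex objective, SPC requires the true output *itself* to score highly. Weiss et al. observe that this condition is stronger than necessary. Could a better algorithm do without it, and how much pruning can be guaranteed with it?

In this paper, we answer both questions for chains on which some linear filter makes no errors. We measure the quality of this reference filter by a gap $\rho$. True max-marginals are within $1$ of the best score, and all but $k$ max-marginals are at least $\rho$ below it. On a chain with $\ell$ cliques, a gap above $\ell$ forces the SPC condition to hold. We show that this is also, up to a factor $1+o(1)$, the point at which learning becomes tractable.

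Our results are as follows.

- In Section 3, we define the problem and relate the gap to the SPC condition.
- In Section 4, we learn a cascade that keeps $(1+\epsilon)k$ assignments whenever $\rho\ge(1+\delta)\ell$. It takes time $N^{O(\delta^{-1}\log(2/\epsilon))}$ for problem size $N$ and $\delta,\epsilon\in(0,1]$.
- In Section 5.1, we state two lower bounds for learners that may output any efficient filter. Assuming pseudorandom functions of logarithmic depth, there are examples just below $\rho=\ell$ on which the reference keeps a constant number of states per position, while an accurate learner must keep nearly all of them. Assuming the XOR-MAJ conjecture, the exponent in Section 4 must diverge as $\delta\to0$, even if $1+\epsilon$ is replaced by any constant. Section 5.2 gives the construction behind both bounds.
- In Section 5.3, we show that a single linear level cannot replace the cascade unless P = NP. On one clique, our upper and lower bounds match exactly.

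## 2 Related Work

**Cascades and generalization.** Max-marginal pruning appears in speech recognition as forward-backward pruning (Sixtus and Ortmanns, 1999). Weiss and Taskar (2010) introduced its discriminative training, and Rush and Petrov (2012) applied it to parsing. Later margin bounds for structured prediction greatly reduced the dependence on the number of assignments (Cortes et al., 2016; Mustafa et al., 2021). These are statistical guarantees. We know of no earlier result that locates the computational threshold for learning a max-marginal filter.

**Lists and prediction sets.** The structured perceptron (Collins, 2002) and the List Perceptron (Moran et al., 2023) have finite mistake bounds when a reference model ranks the truth first with a suitable margin. We allow exponentially many outputs to outscore the truth. Charikar and Pabbaraju (2023) characterize list learnability without regard to running time. Gollapudi et al. (2026) give bicriteria approximations for compressing a given weighted family of paths into a small subgraph. In our setting, the plausible paths depend on the input through an unknown model.

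**Polynomial lifts and forecasting.** Polynomial kernels can learn margin halfspaces with noise, at a degree that grows with the ratio of norm to margin (Shalev-Shwartz et al., 2011; Birnbaum and Shalev-Shwartz, 2012). Our degree does not depend on the norm. We use the moment relaxations of Lasserre (2001) and infeasible projections in the manner of Garber and Kretzu (2022). Our inner no-regret loop is a form of defensive forecasting (Vovk et al., 2005), closest to that of Farina and Perdomo (2026).

**Hardness of learning.** Cryptographic lower bounds for automata and formulas go back to Kearns and Valiant (1994). The difficulty here is that the whole true path is observed, and a path that performs a computation reveals the key that it reads. Our construction hides the computation in the witnesses of the true max-marginals. The second lower bound also borrows interpolation on typical Hamming weights from Daniely (2016), and the use of local generators from Daniely and Vardi (2021). Our single-level lower bound is a short reduction from Brandts et al. (2021), who generalize Austrin et al. (2017). The matching algorithm uses top-$k$ averages, as in Lapin et al. (2015).

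## 3 Filtering with Max-Marginals

Let $\mathcal Y=\mathcal Y_0\times\dots\times\mathcal Y_\ell$, with at most $K$ states at each position. An *arc* is an assignment to a clique of two consecutive positions. There are $m\le\ell K^2$ arcs, and we identify an output with its $\ell$ arcs. An input $x$ specifies a feature vector $\mathbf f(x,a)\in\mathbb R^d$ of norm at most $1$ for each arc $a$. Norms are Euclidean (Frobenius for matrices).

| Symbol | Meaning |
|---|---|
| $\theta(x,y)=\sum_{a\in y}\theta^\top\mathbf f(x,a)$ | score of an output |
| $\theta^\star(x,a)=\max_{y\ni a}\theta(x,y)$ | max-marginal of an arc |
| $\theta^\star(x)=\max_y\theta(x,y)$ | best score |
| $\theta^\star(x)-\theta^\star(x,a)$ | *deficit* of an arc |
| $\bar\theta$ | unknown reference model, of norm at most $B$ |
| $N=2+d+m+B$ | problem size |

*Table 1: Notation.*

A *filter* maps $x$ to a set $S(x)$ of arcs. Its *size* is $\max_x|S(x)|$, and its *error* is $\operatorname{err}(S)=\Pr[Y\not\subseteq S(X)]$. A learner is *polynomial-time* if both it and its filter run in time polynomial in $N$.

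One level of SPC keeps the arcs whose max-marginals exceed the max-mean-max threshold
$$\tau=\alpha\,\theta^\star(x)+\frac{1-\alpha}{m}\sum_a\theta^\star(x,a).$$
It is trained to satisfy $\theta(x,y)>\tau$, which ensures that no true arc is removed. Our first definition says that a good filter exists. The second says that it also meets this training condition, for some threshold.

**Definition 1 (Filterable).** Let $\rho>1$. A set of examples is *$(k,\rho)$-filterable* if there is a $\bar\theta$ with $\|\bar\theta\|\le B$ under which, in every example $(x,y)$, each arc of $y$ has deficit at most $1$ and at most $k$ arcs have deficit less than $\rho$.

**Definition 2 (Certified).** Let $0<\gamma\le1$. A set of examples is *$(k,\gamma)$-certified* if there is a $\bar\theta$ with $\|\bar\theta\|\le B$ such that every example $(x,y)$ has a threshold $t$ with
$$|\{a:\bar\theta^\star(x,a)>t\}|\le k,\qquad \bar\theta^\star(x)\le t+1,\qquad \bar\theta(x,y)\ge t+\gamma .$$

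A distribution has either property if its support does. The learner knows $k$, $B$ and $\rho$ or $\gamma$, but not $\bar\theta$ or the thresholds.

Filterable distributions are statistically easy. Consider the rule that keeps the max-marginals strictly above the $(k+1)$-st largest. It has size at most $k$, and it makes no errors under $\bar\theta$. Its behavior on $n$ examples is determined by the signs of at most $n|\mathcal Y|^2$ linear forms in $\theta$. Its error events therefore have VC dimension $O(d\ell\log K)$, whatever the value of $\rho$.

**Lemma 1 (Converse to Safe Filtering).** *For every output $y$, the difference $\theta^\star(x)-\theta(x,y)$ is at most the sum of the deficits of its arcs. Hence, if $\rho>\ell$, every $(k,\rho)$-filterable set is $(k,1-\ell/\rho)$-certified.*

*Proof.* Let $z_i$ and $r_i$ be the score and deficit of the $i$-th arc of $y$. Let $F_i$ be the best score of a prefix ending at $y_i$, and $G_i$ the best score of a suffix starting there, so that $F_0=G_\ell=0$. Then $r_i=\theta^\star(x)-F_{i-1}-z_i-G_i$. Since $\theta^\star(x)\ge F_i+G_i$, we have $r_i\ge F_i-F_{i-1}-z_i$. Sum this over $i<\ell$ and add $r_\ell=\theta^\star(x)-F_{\ell-1}-z_\ell$ to get the first claim. For the second, use the model $\bar\theta/\rho$ and the threshold $t=\bar\theta^\star(x)/\rho-1$. ∎

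## 4 Learning Above the Threshold

**Theorem 1.** *Let $0<\epsilon,\gamma\le1$, and let $J$ be the least odd integer with $J\ge(3/\gamma)\ln(4/\epsilon)$. On every $(k,\gamma)$-certified sequence, Algorithm 1 keeps at most $(1+\epsilon)k$ arcs per example and makes at most $N^{O(J)}$ errors. It takes time $N^{O(J)}$ per example.*

The usual conversion gives a batch learner. If $M$ is the mistake bound, stop after $\lceil\ln((M+1)/\epsilon')/\epsilon'\rceil$ consecutive examples without an error. By a union bound, the resulting filter has error at most $\epsilon'$ with probability at least $1-\epsilon'$.

By Lemma 1, the theorem applies with $\gamma=\delta/2$ whenever $\rho\ge(1+\delta)\ell$ and $0<\delta\le1$. For fixed $\delta$, taking $\epsilon=1/(k+1)$ matches the size $k$ in quasi-polynomial time.

Each level of our cascade prunes at a mean, as SPC does with $\alpha=0$. The difference is that an arc is scored by a polynomial comparison with the other surviving arcs. Maximizing a polynomial over paths is hard in general, so we use relaxed witnesses.

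Introduce a variable $v_b$ for every arc $b$. For a state $w$ at an internal position, let $\operatorname{in}(w)$ and $\operatorname{out}(w)$ be the sums of the variables entering and leaving it. Let $\operatorname{first}(v)$ be the sum of the variables of the first clique. For an arc $a$, let $\mathcal G_a$ consist of the affine functions
$$1,\qquad v_a-1,\qquad v_b\ \ (\text{all } b),\qquad \pm(1-\operatorname{first}(v)),\qquad \pm(\operatorname{in}(w)-\operatorname{out}(w))\ \ (\text{all } w).$$
These are nonnegative at the indicator vector of every output containing $a$.

We identify a polynomial of degree at most $J$ with its coefficient vector, and a linear functional on such polynomials with its values on monomials. There are at most $D=(m+1)^J$ monomials. Write $\mathrm{ev}_y$ for evaluation at the indicator vector of $y$. Set $\xi=N^{-C_0J}$, where $C_0$ is a sufficiently large absolute constant.

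**Definition 3 (Relaxed witness).** A functional $\mu$ is a *relaxed witness* for $a$ if $\mu(1)=1$, all its entries lie in $[-1,1]$, and
$$\mu(gq^2)\ge-\xi\|q\|^2\qquad\text{for all } g\in\mathcal G_a\text{ and all } q \text{ with }\deg q\le (J-1)/2 .$$

Lemma 3 in the appendix gives a procedure $\operatorname{Repair}_a$. It turns any functional into a relaxed witness for $a$ without increasing its distance from any $\mathrm{ev}_y$ with $y\ni a$.

All levels share one parameter matrix $W$, which defines a bilinear score:
$$\Phi_x(\mu)=\mu\Big(\big(1,\textstyle\sum_b v_b\mathbf f(x,b)\big)^{\otimes J}\Big),\qquad W_x(\mu,\nu)=\Phi_x(\mu)^\top W\,\Phi_x(\nu).$$
Here $\mu$ is applied to each coordinate of the tensor power.

> **Algorithm 1: Online learning of a lifted cascade.**
>
> Initialize $W=0$. For each input $x$:
>
> 1. Let $S$ contain all arcs. Set $\Gamma=N^{C_0J}(1+\|W\|)$ and $T=\lceil4D\Gamma^2\rceil$.
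> 2. While $|S|>(1+\epsilon)k$, run one level:
>    - For each $a\in S$, set $\mu_{a,1}=\mathrm{ev}_{y'}$ for a fixed output $y'\ni a$.
>    - For $i=1,\dots,T$, set $\nu_i=\frac1{|S|}\sum_{a\in S}\mu_{a,i}$, and for each $a\in S$ set
>      $$\mu_{a,i+1}=\operatorname{Repair}_a\big(\mu_{a,i}+\Gamma^{-2}\nabla W_x(\cdot,\nu_i)\big).$$
>    - Give $a$ the score $u_a=\frac1T\sum_iW_x(\mu_{a,i},\nu_i)$. Remove every arc whose score is at most the mean over $S$.
> 3. Output $S$ and receive $y$. If $y\not\subseteq S$, take the $\nu_i$ of a level that removed an arc of $y$, and add to $W$ the matrix
>    $$G=\frac1T\sum_i\big(\Phi_x(\mathrm{ev}_y)-\Phi_x(\nu_i)\big)\Phi_x(\nu_i)^\top .$$

The analysis rests on two facts. First, a relaxed witness need not come from a distribution over outputs, but in the single direction $\bar\theta$ it behaves like a distribution over scores. Second, while too many arcs survive, a fixed fraction of them score well below the truth, and none scores far above it. One odd power detects this asymmetry, however low the other scores are. The details are in Appendix A.1.

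## 5 Lower Bounds

### 5.1 Arbitrary filters

We use two pseudorandomness assumptions, one for each theorem. In both, the key $\kappa$ has $\lambda$ bits.

**Assumption 1.** There is a weak pseudorandom function $F_\kappa$ with one output bit such that, given an input $z$, a circuit of fan-in two and depth $O(\log\lambda)$ for $\kappa\mapsto F_\kappa(z)$ can be built in polynomial time.

Here *weak pseudorandom* means that, for a random key, no polynomial-time test has non-negligible advantage in distinguishing the values at random inputs from random bits. Assumption 1 follows from the decisional Diffie–Hellman assumption, or from the hardness of factoring Blum integers (Naor and Reingold, 2004).

For a chain with $K$ states at each position, let $\operatorname{surv}(S)$ be the expected fraction of the $(\ell+1)K$ position–state pairs that are endpoints of arcs in $S(X)$. Tossing a coin and keeping either everything or nothing gives $\operatorname{err}+\operatorname{surv}=1$.

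**Theorem 2.** *Suppose Assumption 1 holds, and fix $0<\eta<1$. There are a constant $w$ and distributions $D_\kappa$, with $\lambda\le\ell$, $\ell^{1/\eta}\le K\le\operatorname{poly}(\lambda)$ and $d,B\le\ell^2$, such that the following hold for all large $\lambda$.*

1. *Every $D_\kappa$ is $(w\ell,\ \ell-\ell^\eta)$-filterable. Its reference model, with the max-mean-max threshold at $\alpha=2/3$, has error $0$ and size at most $w\ell$.*
2. *For every polynomial-time learner, the filter $S$ learned from $D_\kappa$ satisfies*
$$\mathbb E[\operatorname{err}(S)+\operatorname{surv}(S)]\ge1-\eta,$$
*where the expectation is over the key, the sample and the learner.*

Thus one ordinary SPC level can be almost perfect, while no efficient method finds a useful replacement for it. This includes deeper cascades and cascades with additional efficiently computable features.

The next theorem reaches just above $\rho=\ell$, where the data are certified. For odd $r$, let
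$$P_r(z)=z_1\oplus\dots\oplus z_r\oplus\operatorname{MAJ}(z_{r+1},\dots,z_{2r}).$$

**Assumption 2 (XOR-MAJ).** For every sufficiently large odd $r$, draw a uniform key $\kappa$ and $\lfloor\lambda^{r/40}\rfloor$ independent uniform tuples $I$, each of $2r$ distinct indices. Given the tuples, every polynomial-time test has advantage $o(1)$ in distinguishing the bits $P_r(\kappa_I)$ from random bits.

This is a case of a conjecture of Applebaum and Lovett (2016), as stated by Daniely and Vardi (2021, Section 2).

**Theorem 3.** *Suppose Assumption 2 holds. For all $A,c\ge1$ there are $\delta>0$ and $\ell_0$ such that the following is impossible for each fixed chain length $\ell\ge\ell_0$. A polynomial-time learner, given any $k$ and at most $N^c$ examples from any $(k,(1+\delta)\ell)$-filterable distribution, returns with probability at least $2/3$ a filter of size at most $Ak$ and error at most $1/2$.*

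**Corollary 1 (Dichotomy).** *Suppose Assumption 2 holds. Let $\rho(\ell)>1$ be any function, and consider $(k,\rho(\ell))$-filterable distributions on all sufficiently long chains.*

- *If $\liminf\rho(\ell)/\ell>1$, then size $(1+\epsilon)k$ and error $\epsilon$ are achievable in polynomial time for every fixed $\epsilon>0$.*
- *Otherwise, size $Ak$ and error $1/2$ are not achievable in polynomial time for any constant $A$.*

*Proof.* The first case follows from Lemma 1 and Theorem 1. In the second, a polynomial-time learner draws at most $N^c$ examples for some $c$. Apply Theorem 3 at a large $\ell$ with $\rho(\ell)\le(1+\delta)\ell$. ∎

### 5.2 Gated chains

Theorems 2 and 3 share one construction. The true output stays in a single state and pays a small toll at nearly every step. Each of its arcs also lies on a much cheaper output, which arrives through one gate and leaves through another. The gates open according to a computation on the key. The true output never passes through them, so it does not expose that computation.

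A *gate* is a branching program with layers $0,\dots,L$, where $L\ge1$, and at most five nodes per layer. Each layer before the last reads one key bit, and each of its nodes has at most one successor for each value of that bit. Layer $0$ contains only the start node, and layer $L$ only the accept node. The gate is *open* if following $\kappa$ from the start reaches the accept node.

Let $U$ be a set of *candidates*. Each $u\in U$ has an entrance gate, an exit gate and a toll $c_u\in[0,2]$. Candidates may share gates, but entrance gates are distinct from exit gates. Every position has one state for each candidate and five for each gate. Let $\rho\ge2$ and $\ell'=\ell-2L-2\ge1$. The score of an arc is minus its cost, defined as follows.

1. Entrance gates occupy positions $0,\dots,L$, and exit gates occupy positions $\ell-L,\dots,\ell$. A transition of a gate costs $0$ if the key bit selects it, and $\rho$ otherwise.
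2. Between positions $L$ and $\ell-L$, it costs $0$ to stay in the accept state of an entrance gate or the start state of an exit gate.
3. Staying in state $u$ from position $i-1$ to position $i$ costs $c_u$ if $L+2\le i\le\ell-L-1$, and $0$ otherwise.
4. For $L+1\le i\le\ell-L-1$, it costs $0$ to enter $u$ at position $i$ from the accept state of its entrance gate. It also costs $0$ to leave $u$ at position $i$ for the start state of its exit gate.
5. Every other arc costs $\rho$.

Write $y^u=(u,\dots,u)$, which costs $\ell'c_u$. Call $u$ *live* if one of its gates is open or $\ell'c_u<\rho$.

**Lemma 2 (Gating).** *Suppose both gates of $u^*$ are open and $c_{u^*}\le1$. Then every arc of $y^{u^*}$ has deficit at most $1$. The number of arcs with deficit less than $\rho$ is at most $5\ell$ times the number of live candidates.*

*Proof.* Passing through both gates of $u^*$ and visiting $u^*$ at just one position costs $0$. Costs are nonnegative, so the deficit of an arc is the least cost of an output containing it.

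For a tolled arc of $y^{u^*}$, enter $u^*$ at its tail and leave at its head, at cost $c_{u^*}$. For an initial untolled arc, start in $u^*$ and leave at position $L+1$, at cost $0$. The final untolled arcs are symmetric.

An output of cost less than $\rho$ visits exactly one candidate $u$, on an interval of positions. It either starts in $u$ or passes through its open entrance gate. It either ends in $u$ or passes through its open exit gate. If it uses neither gate, it is $y^u$. In every case $u$ is live. At each clique, the outputs of this kind through a given $u$ use at most five arcs: one in each of the two gates, one staying in $u$, one entering it and one leaving it. ∎

In our applications, each cost is a multilinear polynomial in $\kappa$ of some degree at most $e$. Its coefficient vector is computable from $x$ and has norm at most some $M$. We take $\mathbf f(x,a)$ to be $-1/M$ times this vector, and $\bar\theta$ to be $M$ times the vector of monomials in $\kappa$. This realizes the scores with
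$$d\le(\lambda+1)^e,\qquad B\le M\sqrt d. \tag{1}$$
In particular, the features do not depend on the key.

### 5.3 A single linear level

Finally, we ask what one linear model can achieve under the SPC training condition. Say that $\theta$ has *width* $k'$ on a sample if, in every example, at most $k'$ arcs satisfy $\theta^\star(x,a)\ge\theta(x,y)$. Equivalently, each example has a threshold below its true score that keeps at most $k'$ arcs.

**Theorem 4.** *Let $\Delta\ge2$ and $k>\ell$ be integers, and consider $(k,1/\Delta)$-certified samples with rational features.*

1. *A model of width $\ell+\Delta(k-\ell)-1$ can be found in time polynomial in the encoding length of the sample.*
2. *For $\ell=1$ and all fixed $\Delta\ge2$ and $k\ge3$, finding a model whose width is smaller by one is NP-hard.*

On one clique, the efficient limit of a single level is therefore exactly $\Delta(k-1)$, unless P = NP. For the same fixed parameters, Theorem 1 attains size $k$ in polynomial time.

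## 6 Conclusion

We located a computational threshold for learning max-marginal filters on chains. A gap that exceeds the chain length by a constant factor permits nearly optimal pruning. Under pseudorandomness assumptions, a gap of $(1+o(1))\ell$ permits no constant-factor guarantee, and a slightly smaller gap permits essentially no pruning of states. The sufficient condition on which SPC is trained thus cannot be dropped in general.

Our algorithm assumes a reference filter that is correct and small on every example. It is also far more expensive than ordinary inference on the chain, so its role is to show that the lower bounds are tight. We have not determined the optimal rate at which its exponent grows as $\delta\to0$.

## Appendix A: Proofs of Theorems 1–4

We first state the three published results that we use, apart from standard linear programming and concentration bounds.

**Fact 1 (Truncated Hausdorff problem; Schmüdgen, 2017, Chapter 10).** *Let $J$ be odd, and let $\Lambda$ be a linear functional on univariate polynomials of degree at most $J$, with $\Lambda(1)=1$. Suppose $\Lambda(uq(u)^2)\ge0$ and $\Lambda((1-u)q(u)^2)\ge0$ whenever $\deg q\le(J-1)/2$. Then $\Lambda$ is integration against a probability measure on $[0,1]$.*

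**Fact 2 (Barrington, 1989).** *A Boolean circuit of fan-in two and depth $h$ can be converted, in time $2^{O(h)}$, into a branching program of width five and length $2^{O(h)}$.*

**Fact 3 (Brandts et al., 2021, Theorem 1.2).** *Fix integers $\Delta\ge2$ and $1\le g\le n_0$ with $g/n_0<1-1/\Delta$. Consider clauses of $n_0$ literals of the form "$u\ne\sigma$", over variables with $\Delta$ possible values. It is NP-hard to distinguish formulas in which some assignment satisfies at least $g$ literals of every clause from unsatisfiable formulas.*

### A.1 Proof of Theorem 1

Each coordinate of $\Phi_x$ applies $\mu$ to a product of $J$ affine functions whose coefficients are at most $1$ in absolute value. Hence $\Phi_x$ has operator norm $N^{O(J)}$, and $\Gamma$ bounds the norm of every gradient in Algorithm 1. Put $\beta=\epsilon/2$, and note that $1/\beta\le e^J$.

**Lemma 3 (Repair).** *Given $\mu$ and $a$, one can compute in time $N^{O(J)}$ a relaxed witness $\mu'$ for $a$ such that $\|\mu'-\mathrm{ev}_y\|\le\|\mu-\mathrm{ev}_y\|$ for all $y\ni a$.*

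*Proof.* Project onto the box in which $\mu(1)=1$ and all entries lie in $[-1,1]$. For each $g$, the remaining condition says that an explicit matrix is positive semidefinite. Gaussian elimination tests this and otherwise finds a violating $q$. If there is a violation, project onto the halfspace $\{\mu:\mu(gq^2)\ge0\}$ and start again.

Every set onto which we project is convex and contains each $\mathrm{ev}_y$ with $y\ni a$. So no distance to such a point increases. Since $\|gq^2\|\le(m+1)D\|q\|^2$, a halfspace step has length at least $\xi/((m+1)D)$. It decreases each squared distance by at least the square of this length. The squared distances are at most $4D$ after the first box projection, so there are $N^{O(J)}$ steps. ∎

For the next lemma, fix an input $x$. Let $s(v)=\sum_bv_b\,\bar\theta^\top\mathbf f(x,b)$ and $R=\ell B+1$.

**Lemma 4 (Scores of a relaxed witness).** *Let $\mu$ be a relaxed witness for $a$. There are a probability measure $P$ and a signed measure $E$, both on $[-R,\bar\theta^\star(x,a)]$, such that*
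$$\mu(p\circ s)=\int p\,d(P+E)\qquad\text{whenever }\deg p\le J.$$
*The total variation of $E$ is at most $\xi N^{O(J)}$, with an implied constant independent of $C_0$.*

*Proof.* We first express the bounds on $s$ in terms of $\mathcal G_a$. Take any arc scores $z$, with best output score $z^\star$. Let $\pi(w)=z^\star$ for states at position $0$. At later positions, let $\pi(w)$ be the best score of a suffix starting at $w$. Each arc $b=(w,w')$ has $c_b:=\pi(w)-\pi(w')-z_b\ge0$, and collecting terms gives
$$z^\star-z^\top v=\sum_bc_bv_b+z^\star(1-\operatorname{first}(v))+\sum_{w\text{ internal}}\pi(w)(\operatorname{in}(w)-\operatorname{out}(w)). \tag{2}$$

Apply (2) to the reference scores with $2\ell B$ added to arc $a$. Some best output then contains $a$, so
$$\bar\theta^\star(x,a)-s(v)=(z^\star-z^\top v)+2\ell B(v_a-1).$$
Apply (2) also to the negated reference scores, whose best output score is less than $R$. These two applications show that $\bar\theta^\star(x,a)-s$ and $s+R$ are nonnegative combinations of $\mathcal G_a$ with total weight $N^{O(1)}$. The same holds for $\omega$ and $1-\omega$, where
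$$\omega=\frac{s+R}{\bar\theta^\star(x,a)+R},$$
because the denominator is at least $1$.

Define $\Lambda(p)=\mu(p\circ\omega)$. A univariate $q$ of degree at most $(J-1)/2$ has $\|q\circ\omega\|\le N^{O(J)}\|q\|$. Definition 3 therefore gives
$$\Lambda(uq^2),\ \Lambda((1-u)q^2)\ \ge\ -\xi N^{O(J)}\|q\|^2 .$$
Let $\Lambda_0$ be integration over $[0,1]$. Then
$$\Lambda_0(uq^2),\ \Lambda_0((1-u)q^2)\ \ge\ \frac14\int_{1/4}^{3/4}q^2\ \ge\ 2^{-O(J)}\|q\|^2 .$$
The last step expands $q$ in the orthonormal Legendre polynomials of $[1/4,3/4]$, whose coefficients are $2^{O(J)}$ in absolute value.

For some $\zeta=\xi N^{O(J)}$, the functional $\Lambda'=(\Lambda+\zeta\Lambda_0)/(1+\zeta)$ thus satisfies Fact 1. We have $\Lambda=\Lambda'+\zeta(\Lambda'-\Lambda_0)$, and the second term is represented by a signed measure of total variation at most $2\zeta$. Undoing the affine change of variable proves the lemma. ∎

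The next inequality is the reason that $J$ does not depend on $B$. It places no quantitative upper bound on $Z$.

**Lemma 5 (One odd power).** *Let $Z,Z'$ be independent copies of a bounded random variable with $Z\ge\gamma-1$ and $\Pr[Z\ge\gamma]\ge\beta$. Then*
$$\mathbb E(Z-1)^J-\mathbb E(Z'-Z-1)^J\ge\beta/2 .$$

*Proof.* Let $\phi(w)=\frac12[(1+w)^J+(1-w)^J]$. This is an even polynomial with nonnegative coefficients, so $\phi\ge1$ and $\phi$ increases with $|w|$. Since $J$ is odd and $Z'-Z$ is symmetric, the left side equals $\mathbb E\,\psi(Z)$, where
$$\psi(z)=\mathbb E\,\phi(Z'-z)-(1-z)^J .$$

If $z\ge\gamma$, then $(1-z)^J\le(1-\gamma)^J\le1/2$, so $\psi(z)\ge1/2$. If $0\le z<\gamma$, then $(1-z)^J\le1$, so $\psi(z)\ge0$. If $\gamma-1\le z<0$, then $0<\gamma-z\le1$ and $1-z\le2$. In this case
$$\mathbb E\,\phi(Z'-z)\ge\beta\phi(\gamma-z)\ge\frac\beta2(1-z+\gamma)^J\ge\frac\beta2\Big(1+\frac\gamma2\Big)^J(1-z)^J\ge(1-z)^J,$$
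using $\ln(1+\gamma/2)\ge\gamma/3$ and the choice of $J$.

So $\psi(Z)$ is always nonnegative, and it is at least $1/2$ with probability at least $\beta$. ∎

We now verify the two inequalities of a perceptron argument. Consider an update $G$, made at a level that removed an arc $a$ of $y$.

*The current parameters.* Let $g_i=\nabla W_x(\cdot,\nu_i)$. By Lemma 3,
$$\|\mu_{a,i+1}-\mathrm{ev}_y\|^2\le\|\mu_{a,i}-\mathrm{ev}_y\|^2+2\Gamma^{-2}\langle g_i,\mu_{a,i}-\mathrm{ev}_y\rangle+\Gamma^{-2}.$$
Summing over $i$ gives
$$\frac1T\sum_iW_x(\mathrm{ev}_y,\nu_i)\le u_a+\frac{2D\Gamma^2}{T}+\frac12\le u_a+1.$$
Since $a$ was removed, $u_a$ is at most the mean score. By bilinearity, this mean is $\frac1T\sum_iW_x(\nu_i,\nu_i)$. Hence
$$\langle W,G\rangle\le1. \tag{3}$$

*The reference parameters.* Let $Q$ be the matrix with $(1,u)^\top Q\,(1,u')=\bar\theta^\top u-\bar\theta^\top u'-1$, and let $\bar W=Q^{\otimes J}$. Then $\|\bar W\|^2\le(1+2B^2)^J$, and
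$$\bar W_x(\mu,\nu)=(\mu\otimes\nu)\big((s(v)-s(v')-1)^J\big).$$

Fix $i$, and average the probability measures that Lemma 4 assigns to the $\mu_{b,i}$ for $b\in S$. Draw $\sigma,\sigma'$ independently from this average. By Definition 2, $\sigma\le t+1$. Since $|S|>(1+\epsilon)k$ at the start of the level, at least a fraction $\beta$ of its arcs have reference max-marginal at most $t$. Thus $\Pr[\sigma\le t]\ge\beta$.

Lemma 5 now applies to $Z=\bar\theta(x,y)-\sigma$ and $Z'=\bar\theta(x,y)-\sigma'$. Its two expectations are $\bar W_x(\mathrm{ev}_y,\nu_i)$ and $\bar W_x(\nu_i,\nu_i)$, up to the contributions of the signed measures. The integrands are at most $(2R+1)^J$ in absolute value, so these contributions total $\xi N^{O(J)}$. This is at most $\beta/4$ when $C_0$ is large. Averaging over $i$,
$$\langle\bar W,G\rangle\ge\beta/4. \tag{4}$$

Every update has $\|G\|\le N^{O(J)}$. After $M$ updates, (3) gives $\|W\|^2\le MN^{O(J)}$, while (4) gives $M\beta/4\le\|\bar W\|\|W\|$. Therefore $M$, $\|W\|$ and $T$ are all $N^{O(J)}$. Each level removes at least one arc, so Lemma 3 gives the stated running time.

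We have counted arithmetic operations. The progress in Lemma 3 and the bounds (3) and (4) may all be weakened by constant factors. Rounding the iterates to $O(J\log N)$ bits therefore gives the same bound on bit operations. ∎

### A.2 Proof of Theorem 2

Fix a power of two $h$ with $10/(h+10)\le\eta/2$. For a power of two $Q$ chosen below, let $U=\mathbb Z_Q\times\{0,\dots,h-1\}$. An input $x$ consists of $\log_2|U|$ independent random inputs to $F_\kappa$. Their values name a candidate $u^*=(p^*,j^*)$, and the label is $y^{u^*}$.

For each $p\in\mathbb Z_Q$, entrance gate $p$ tests whether $p^*=p$, and exit gate $p$ tests whether $p^*+j^*=p$. Candidate $(p,j)$ uses entrance gate $p$ and exit gate $p+j$. Provided $\log_2|U|\le\lambda$, these tests are circuits in $\kappa$ of depth $O(\log\lambda)$, with a constant independent of $Q$. By Fact 2 and padding, the gates have a common length $L$ with $\lambda\le L\le\operatorname{poly}(\lambda)$, also independent of $Q$.

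Set $\ell=\lceil(2L+2)^{1/\eta}\rceil$, and let $Q$ be the least power of two that is at least $\ell^{1/\eta}$. Then $\log_2|U|=O(\log\lambda)$, as required, and $K=(h+10)Q$. Let every toll be $1$, and let $\rho=\ell'\ge\ell-\ell^\eta$. The costs are affine in $\kappa$, so (1) with $M=2\rho$ gives $d,B\le\ell^2$.

*Part 1.* Exactly one entrance gate and one exit gate are open, so at most $2h$ candidates are live. Lemma 2 gives filterability with $w=10h$.

Any arc can be inserted into an output of cost $0$ by changing at most three arcs, so every deficit is at most $3\rho$. The mean deficit $\bar r$ thus satisfies $3<\rho(1-w/K^2)\le\bar r\le3\rho$. The threshold at $\alpha=2/3$ keeps exactly the arcs with deficit less than $\bar r/3$. These include all true arcs, and there are at most $w\ell$ of them.

*Part 2.* Run the learner, and then run its filter on one fresh example. Record the indicator of an error plus the fraction of surviving position–state pairs. This number lies in $[0,2]$. It is computable in polynomial time from random inputs to $F_\kappa$ and their values. Replacing those values by random bits, while enforcing the same time limit, therefore changes its expectation by $o(1)$.

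After the replacement, the test candidate is uniform and independent of $S(x)$. Suppose $S(x)$ contains $n$ of the outputs $y^u$. The error probability is then $1-n/|U|$, and the surviving fraction is at least $n/K$. Their sum is at least $|U|/K\ge1-\eta/2$. ∎

### A.3 Proof of Theorem 3

Choose an integer $h$ with $15A2^{-h}\le1/4$, and then $C\ge1$ with $4he^{-2C^2}\le2^{-h}$. The large odd constant $r$ is chosen below.

*A one-sided polynomial.* The value $P_r(z)$ depends only on the Hamming weights $w_1,w_2$ of the two halves of $z$. Let $H$ be the set of integers in $[0,r]$ within $C\sqrt r$ of $r/2$. Call $z$ *central* if $w_1,w_2\in H$. Let $p_0(w_1,w_2)$ interpolate $P_r-1$ on $H\times H$, with degree less than $|H|$ in each variable. Set
$$p(z)=p_0(w_1,w_2)+M_0\sum_{j=1}^2\prod_{i\in H}(w_j-i)^2 .$$
Then $p=P_r-1$ at central points. For a large enough constant $M_0$, we have $p\ge0$ at all other points of the cube. In particular, $p\ge0$ whenever $P_r=1$. The degree of $p$ is $O(C\sqrt r)$. Let $\zeta=1/(h\max|p|)$, with the maximum taken over the cube.

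*The distribution.* There are $\lambda$ candidates, each with two gates of its own. The input gives each candidate $u$ independent uniform tuples $I_{u,1},\dots,I_{u,h}$. Both gates of $u$ test whether all $h$ bits $P_r(\kappa_{I_{u,j}})$ equal $1$, in which case we call $u$ open. By Fact 2, the gate length $L$ is a constant. Set
$$c_u=1-\zeta\sum_{j=1}^hp(\kappa_{I_{u,j}})\in[0,2],\qquad \rho=(1+\zeta)\ell',\qquad\delta=\zeta/2.$$
For $\ell$ at least some constant $\ell_0$, we have $\rho\ge(1+\delta)\ell$. The label is $y^u$ for a uniformly random open candidate $u$, or for a uniformly random candidate if none is open.

An open candidate has $c_u\le1$. A candidate that is not open, and whose $h$ strings are all central, has $c_u\ge1+\zeta$ and so is not live.

With probability $1-o(1)$, the key has weight within $\lambda^{2/3}$ of $\lambda/2$. Fix such a key. Each $\kappa_I$ is then within $o(1)$ of uniform in total variation. Since $P_r$ is balanced, a candidate is open with probability $2^{-h}+o(1)$. By Hoeffding's inequality, it is live with probability at most
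$$2^{-h}+4he^{-2C^2}+o(1)\le2\cdot2^{-h}+o(1).$$

The candidates are independent. So, except with probability $e^{-\Omega(\lambda)}$, at least one is open and at most $3\cdot2^{-h}\lambda$ are live. Let $D_\kappa$ be the distribution conditioned on this event. By Lemma 2, it is $(k,(1+\delta)\ell)$-filterable with $k=\lfloor15\cdot2^{-h}\lambda\ell\rfloor$.

*The reduction.* By (1), for fixed $\ell$ and large $\lambda$ we have $N\le\lambda^{O(C\sqrt r)}$, with an absolute implied constant. A training set and one test example use at most $h\lambda(N^c+1)$ tuples. Choose $r$, depending only on $A$ and $c$, so that this is at most $\lambda^{r/40}$ for large $\lambda$.

Given a challenge for Assumption 2, form these examples, using the supplied bits to decide which candidates are open. Run the supposed learner with its time limit enforced. Accept if, on the test example, the filter keeps at most $Ak$ arcs and contains the label.

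If the bits come from a key, the examples are within $o(1)$ in total variation of independent draws from $D_\kappa$. The test then accepts with probability at least $1/3-o(1)$.

If the bits are random, the test candidate is uniform by symmetry, and independent of $S(x)$. The outputs $y^u$ have disjoint arcs, so the test accepts with probability at most $Ak/(\ell\lambda)\le1/4$. This contradicts Assumption 2. ∎

### A.4 Proof of Theorem 4

*Part 1.* Call an arc *wrong* if it is not in the true output, and let $j=\Delta(k-\ell)$. We need a model under which fewer than $j$ wrong max-marginals reach the true score.

Let $\mathcal K$ be the cone of all $\theta$ such that, in each example, the true score is at least the mean of any $j$ wrong max-marginals. Under $\bar\theta$, at most $k-\ell$ wrong max-marginals exceed $t$, and none exceeds $t+1$. Each such mean is then at most $t+1/\Delta$, so $\bar\theta\in\mathcal K$.

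The cone is polyhedral, and dynamic programming with sorting gives a separation oracle. Linear programming therefore finds rational $\theta_1,\dots,\theta_n\in\mathcal K$ that span its linear hull. To do so, repeatedly optimize over $\mathcal K\cap[-1,1]^d$ in both directions along each vector of a basis orthogonal to the current span.

Scale the $\theta_i$ so that all differences $\theta_i(x,y)-\theta_i(x,y')$ on the sample are integers. Choose an integer $M$, of polynomial bit length, that exceeds all their absolute values. Output $\theta=\sum_iM^i\theta_i\in\mathcal K$. If two outputs $y,y'$ tie under $\theta$, then they tie under every $\theta_i$, and hence under $\bar\theta$.

Suppose $j$ wrong max-marginals reach the true score under $\theta$. Since $\theta\in\mathcal K$, they all equal it. Since $j>k-\ell$, one of these arcs has $\bar\theta^\star(x,a)\le t$. Its best output $y'$ under $\theta$ ties with $y$. Then $\bar\theta(x,y')=\bar\theta(x,y)>t$, a contradiction.

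*Part 2.* Apply Fact 3 with $n_0=\Delta(k-1)-1$ and $g=n_0-(k-1)$. Here $g\ge1$ and $g/n_0<1-1/\Delta$.

Use one coordinate $e_{u,\sigma}$ for each variable $u$ and value $\sigma$. A clause becomes an example with $|\mathcal Y_0|=1$ and $n_0+1=\Delta(k-1)$ arcs. The true arc has feature vector $0$. The literal "$u\ne\sigma$" gives an arc with feature vector
$$e_{u,\sigma}-\frac1\Delta\sum_{\sigma'}e_{u,\sigma'} .$$

Under the indicator vector of an assignment, satisfied literals score $t=-1/\Delta$, and the others score $t+1$. If the assignment satisfies $g$ literals of every clause, the sample is therefore $(k,1/\Delta)$-certified.

Conversely, a model $\theta$ of width $\Delta(k-1)-1$ gives some literal of every clause a negative score. Assign to each $u$ a value maximizing $\theta_{u,\sigma}$. A literal "$u\ne\sigma$" with a negative score has $\theta_{u,\sigma}$ below the mean for $u$, so this assignment satisfies it. Finding such a model would thus solve the problem in Fact 3. ∎
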